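# Superposition of the $S$ and $M$ Brownian motion ensembles: an elliptic Fokker–Planck equation for the crosstalk between two disordered wires

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transmission eigenvalues $T_i$ of a $2N\times2N$ scattering matrix on which Dyson's Brownian motion and the multiplicative Brownian motion of a disordered wire act simultaneously. In an isotropic white noise model, this describes the crosstalk between two coupled $N$-channel wires. The $T_i$ obey a closed Fokker–Planck equation with two rates $A$ and $B$, which we assume positive. For $\beta=1,2,4$ and every $N$, the stationary law is that of the circular ensemble with all the $\lambda_i=(1-T_i)/T_i$ multiplied by $B/A$. For $A<B$, the substitution $T_i=\mathrm{cn}^2\nu_i$ maps the equation onto the elliptic Calogero–Inozemtsev Hamiltonian. In the unitary case we obtain all correlation functions, at one or several lengths, starting from zero or from perfect transmission. In that case we also find the complete relaxation spectrum of the $T_i$: the rates are sums of levels of an asymmetric top of spin $N-\frac12$ and of a Lamé operator. The smallest nonzero rate differs from $2N\sqrt{AB}$ by at most $6(A+B)$, and its limit for thick, weakly coupled wires is given by two Mathieu operators.

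**Contents.** I. Introduction. II. Brownian motion ensemble for two coupled wires. III. Exact solution in the unitary case. IV. Application to the crosstalk conductance. V. Summary. Appendix.

## I. INTRODUCTION

Two diffusion processes play a central role in the random matrix theory of quantum transport. In Dyson's process [1], the scattering matrix $S$ is multiplied by unitary matrices close to the identity. It relaxes to a circular ensemble, which describes a chaotic cavity [2]. In the process of Dorokhov, Mello, Pereyra and Kumar [3,4], thin disordered slices are added in series, so that it is the transfer matrix $M$ which is multiplied. There is then no stationary state with nonzero transmission, and the wire localizes.

Frahm and Pichard [5] compared these $S$ and $M$ Brownian motion ensembles. Building on the solution of Beenakker and Rejaei [6], they calculated the correlation functions of both in the unitary case. They observed that the two sets of formulas are exchanged when trigonometric functions are replaced by hyperbolic ones.

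We ask here what happens when *both motions act on the same matrix*. The situation occurs when the two leads of a scatterer are disordered wires running side by side. Backscattering inside each wire produces the $M$ motion, and forward scattering from one wire into the other produces the $S$ motion. The $T_i$ then measure the crosstalk: the flux which enters one wire and comes back through the other. The two known solutions do not combine in any direct way, since one rests on polynomials in $T_i$ and the other on polynomials in $1/T_i$. We show that the superposition is nevertheless solvable, and that the trigonometric and hyperbolic equations are two degenerations of one elliptic equation.

Later work known to us treats the two ensembles separately. Wang and Wolfs [7] have proved the local limits of the unitary $M$ ensemble and its metallic conductance variance $1/15$. Dheer, Kumar and Bandyopadhyay [8] have extended the $S$ ensemble to unequal leads. In the solvable families of Refs. [9,10] the diffusion coefficient has degree at most two, whereas ours is a cubic with distinct roots when $A\neq B$. Katori's elliptic Dyson models [11] are temporally inhomogeneous particle systems, while our process is homogeneous and comes from a matrix diffusion. The closest earlier stationary law is the Laguerre ensemble for reflection from one absorbing wire [12]. We have found neither the superposition nor its solution in the literature.

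Several of our tools are known. The elliptic Hamiltonian is Inozemtsev's [13], and its eigenfunctions of product form appear in Ref. [14]. The intertwining relation (3.6) is a case of Takemura's generalized Darboux transformations [15]. The link between the asymmetric top and the Lamé equation is classical [16]. The use of Lagrange polynomials in Section III C is taken from Ref. [5].

The paper has three main sections, and the rates $A$ and $B$ are positive throughout. Section II defines the model for $\beta=1,2,4$. It gives the Fokker–Planck operator (2.4), which is derived in the Appendix, the stationary law (2.8) and, for $A<B$, the elliptic Hamiltonian (2.10).

Section III solves the case $\beta=2$. The relaxation rates are given by Eq. (3.11). The correlation functions, for zero or perfect initial transmission, are given by Eqs. (3.14) and (3.15).

Section IV applies these results, again for $\beta=2$, to the conductance. We obtain its stationary mean and variance (4.1), bounds (4.6) on its relaxation rate which hold for all $N,A,B$, and the weak coupling limit (4.7).

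## II. BROWNIAN MOTION ENSEMBLE FOR TWO COUPLED WIRES

### A. Definition and Fokker–Planck equation

Let $S$ be a $2N\times2N$ unitary matrix with $N\times N$ blocks $S_{11},S_{12},S_{21},S_{22}$. It is symmetric for $\beta=1$ and quaternion self-dual for $\beta=4$. In both cases we write this condition as $S=S^R$. The $T_i=\sin^2\varphi_i$ are the $N$ eigenvalues of $S_{21}^\dagger S_{21}$, Kramers pairs being counted once. The polar decomposition reads

$$S=U_1\exp\begin{pmatrix}0&i\varphi\\ i\varphi&0\end{pmatrix}U_2 ,\tag{2.1}$$

with $U_1,U_2$ unitary and block diagonal, and $U_2=U_1^R$ if $\beta\ne2$. We call a function of $S$ *radial* if it depends only on the $T_i$.

Put $\Delta(T)=\prod_{i<l}(T_l-T_i)$ and $\partial_i=\partial/\partial T_i$. The generators of the $S$ and $M$ ensembles, that is, the adjoints of their Fokker–Planck operators, are

$$\begin{aligned}\mathcal L_S&=\sum_i w_S^{-1}\partial_i\,T_i(1-T_i)\,w_S\,\partial_i, & w_S&=|\Delta(T)|^\beta\prod_iT_i^{\beta/2-1},\\ \mathcal L_M&=\sum_i w_M^{-1}\partial_i\,T_i^2(1-T_i)\,w_M\,\partial_i, & w_M&=|\Delta(T)|^\beta\prod_iT_i^{-\beta(N-1)-2}.\end{aligned}\tag{2.2}$$

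In the time units of Ref. [5] they are multiplied by 4. Up to normalization, $w_S$ is the density of the $T_i$ under the invariant measure $dS$ of the circular ensemble [2].

Now lengthen the two parallel wires by a thin slice. To first order, the slice has reflection matrices $\delta Z$ and $-\delta Z^\dagger$ and transmission matrices $1+i\delta X$ and $1+i\delta X'$, all of size $2N$. Composing it with $S$ leads to the Stratonovich equation which defines our model:

$$dS=i\,dX\circ S+iS\circ dX'+dZ-S\circ dZ^\dagger\circ S .\tag{2.3}$$

The time $t$ is the length of the wires. The matrices $X,X'$ are Hermitian. For $\beta=2$ the processes $X,X',Z$ are independent. For $\beta=1,4$ we take $X$ and $Z=Z^R$ independent, and $X'=X^R$. Each process is an isotropic Brownian motion in its matrix space, with its blocks rescaled by the square roots of the following rates:

| | diagonal blocks (same wire) | off-diagonal blocks (between wires) |
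|---|---|---|
| forward scattering $X,X'$ | $a_0>0$ | $a\ge0$ |
| backscattering $Z$ | $b\ge0$ | $c\ge0$ |

The units are fixed in the Appendix. We show there that the $T_i$ form a Markov process with generator

$$\mathcal L=a\mathcal L_S+b\mathcal L_M+c(\mathcal L_S-\mathcal L_M)=A\mathcal L_S+(B-A)\mathcal L_M,\tag{2.4}$$

where $A=a+c$ and $B=a+b$. The $S$ ensemble is the case $A=B$ and the $M$ ensemble is the boundary case $A=0$.

From now on $A,B>0$ and $D=B-A$. Then (2.3) is an elliptic diffusion on a compact connected manifold (see the Appendix). It has a smooth density for $t>0$ and converges to a unique stationary law.

### B. Stationary solution for $\beta=1,2,4$

Let $\ell(T)=A+DT$. The second order coefficient of $\mathcal L$ is $T(1-T)\ell$, and the same factor multiplies $\partial_i\ln|\Delta|^\beta$. The one-body factors of $w_S$ and $w_M$ contribute the drift

$$(1-T)\Big[A\big(\tfrac\beta2-1\big)-D\big(\beta(N-1)+2\big)T\Big]=T(1-T)\,\ell\;\frac{d}{dT}\ln\big(T^{\beta/2-1}\ell^{-\gamma}\big),$$

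where $\gamma=\beta(N-\frac12)+1$. The superposition therefore keeps the divergence form:

$$\mathcal L=\sum_iw^{-1}\partial_i\,T_i(1-T_i)\ell(T_i)\,w\,\partial_i,\qquad w=w_S\prod_i\ell(T_i)^{-\gamma}.\tag{2.5}$$

It follows that $\prod_i\ell(T_i)^{-\gamma}dS$ is stationary for (2.3). Indeed, this measure and the generator of (2.3) are invariant under the block diagonal transformations in (2.1), so it suffices to check that $\int(\mathcal Lf)\,w\,d^NT=0$ for smooth radial $f$. By (2.5) this integral reduces to boundary terms containing $\sin^{\beta-1}\varphi_i\cos\varphi_i\,\partial f/\partial\varphi_i$. They vanish at $\varphi_i=\pi/2$, and also at $\varphi_i=0$ because $f$ is even in $\varphi_i$.

We now change variables to

$$x=\frac{BT}{\ell(T)}\in[0,1],\qquad T=\frac{Ax}{B-Dx},\qquad \lambda=\frac{1-T}{T}=\frac BA\,\frac{1-x}{x}.\tag{2.6}$$

We have $x_i-x_l=AB(T_i-T_l)/[\ell(T_i)\ell(T_l)]$ and $dx=AB\,dT/\ell^2$. Hence $w_S(x)\,d^Nx$ contains each $1/\ell(T_i)$ to the power $\beta(N-1)+(\frac\beta2-1)+2$, which is exactly $\gamma$. Thus $w\,d^NT\propto w_S(x)\,d^Nx$, and

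$$\mathcal L=\sum_i\frac1{w_S(x)}\frac{\partial}{\partial x_i}\,p(x_i)\,w_S(x)\frac{\partial}{\partial x_i},\qquad p(x)=x(1-x)(B-Dx).\tag{2.7}$$

*For $\beta=1,2,4$, $A,B>0$ and any initial condition, the law of the $\lambda_i$ therefore converges as $t\to\infty$ to*

$$P_\infty(\lambda)\propto|\Delta(\lambda)|^\beta\prod_i\Big(1+\frac AB\lambda_i\Big)^{-\gamma}.\tag{2.8}$$

*This is the law of the circular ensemble, dilated by $B/A$.*

The repulsion in (2.8) is purely logarithmic at all separations. The halving of the interaction found in a single wire [6] is thus absent from the stationary state, however weak the coupling.

### C. Sutherland transformation and elliptic Hamiltonian

In this subsection $0<A<B$. With Jacobi functions of modulus $\kappa=\sqrt{D/B}$, we put $x=\mathrm{sn}^2(\sqrt B\,u)$, so that $(dx/du)^2=4p$. Then (2.6) gives

$$T=\mathrm{cn}^2\nu,\qquad \nu=K(\kappa)-\sqrt B\,u,\tag{2.9}$$

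where $K(\kappa)$ is the complete elliptic integral. As $\kappa\to0$ and $\kappa\to1$ this becomes $\cos^2\nu$ and $\cosh^{-2}\nu$, the natural coordinates of the $S$ and $M$ ensembles.

Let $\wp$ be the Weierstrass function with roots

$$e_1=(A+B)/3,\qquad e_2=e_1-A,\qquad e_3=e_1-B,$$

and with half-periods labelled by $\wp(\omega_m)=e_m$. Then $\wp(u+\omega_3)=e_3+Dx$. By (2.7),

$$4\mathcal L=\sum_iF^{-1}\partial_{u_i}F\,\partial_{u_i},\qquad F=w_S(x)\prod_i\sqrt{p(x_i)}.$$

The Sutherland transformation [17] gives $\mathcal H=-F^{1/2}(4\mathcal L)F^{-1/2}=-\sum_i\partial_{u_i}^2+V$, with $V=F^{-1/2}\sum_i\partial_{u_i}^2F^{1/2}$.

The potential $V$ is rational in the $x_i$, so it is an even elliptic function of each $u_i$. At $u_i=0,\omega_1,\omega_2,\omega_3$, the function $F^{1/2}$ has the local exponents

$$\alpha=\tfrac{\beta-1}2,\quad\tfrac12,\quad\tfrac12,\quad\tfrac12-\gamma .$$

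Each gives $V$ a double pole with coefficient $\alpha(\alpha-1)$. There is no simple pole, by evenness. Near $u_i=u_l$ we have $F^{1/2}=|u_i-u_l|^{\beta/2}W$, with $W$ symmetric in $u_i,u_l$. This gives a double pole with coefficient $\beta(\beta-2)/2$. The cross term $\beta(\partial_{u_i}-\partial_{u_l})\ln W/(u_i-u_l)$ is regular, by the symmetry of $W$. The same holds at $u_i=-u_l$, and there are no other poles. Liouville's theorem, applied in each variable, yields

$$\begin{aligned}\mathcal H={}&-\sum_i\partial_{u_i}^2+\frac{\beta(\beta-2)}2\sum_{i<l}\big[\wp(u_i-u_l)+\wp(u_i+u_l)\big]+\text{const}\\&+\frac14\sum_i\Big[(\beta-1)(\beta-3)\wp(u_i)-\wp(u_i+\omega_1)-\wp(u_i+\omega_2)+(4\gamma^2-1)\wp(u_i+\omega_3)\Big].\end{aligned}\tag{2.10}$$

This is the $BC_N$ Inozemtsev Hamiltonian [13]. Its elliptic modulus is fixed by the ratio of the scattering rates.

## III. EXACT SOLUTION IN THE UNITARY CASE

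In Sections III and IV, $\beta=2$ and $A,B>0$ are in either order. We write

$$s=\tfrac12(A+B),\qquad r=\sqrt{AB},\qquad j=N-\tfrac12,\qquad \partial=d/dx,$$

and $\mathcal P_m$ denotes the polynomials of degree less than $m$.

### A. Reduction to free fermions

Consider on $L^2(0,1)$ the Heun operator

$$h=-\partial\,p\,\partial+\frac{N^2-1}{6}\,p''.\tag{3.1}$$

Its action on monomials is

$$h\,x^n=-Bn^2x^{n-1}+(A-2B)\Big[\frac{N^2-1}3-n(n+1)\Big]x^n+D\big[N^2-(n+1)^2\big]x^{n+1}.\tag{3.2}$$

Thus $h$ preserves $\mathcal P_N$ and has trace zero there. Since $\Delta(x)$ is the Slater determinant of a basis of $\mathcal P_N$, we get $\sum_ih_i\Delta=0$, where $h_i$ acts on $x_i$. With $w_S=\Delta^2$ in (2.7), the product rule gives

$$-\mathcal Lf=\Delta^{-1}\sum_ih_i\,(\Delta f).\tag{3.3}$$

To define $h$ as a self-adjoint operator, put $z=1-2x$ and $\Lambda=-\partial_z(1-z^2)\partial_z$. Then

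$$h=s\Big(\Lambda-\frac{N^2-1}3\Big)+\frac D4\big(\Lambda z+z\Lambda-2N^2z\big).$$

In the orthonormal Legendre basis $\sqrt{2n+1}\,P_n(z)$ this is a symmetric tridiagonal matrix:

$$h_{nn}=s\Big[n(n+1)-\frac{N^2-1}3\Big],\qquad h_{n-1,n}=\frac D2\,\frac{n(n^2-N^2)}{\sqrt{4n^2-1}}.\tag{3.4}$$

The off-diagonal part has relative bound at most $|D|/2s<1$ with respect to $s\Lambda$. By the Kato–Rellich theorem, $h$ is self-adjoint and bounded below on the domain of $\Lambda$, and $\|\Lambda f\|\le C(\|hf\|+\|f\|)$. Its resolvent is therefore compact. Moreover, $|P_n|\le1$ implies $\sup|f|\le C\|(1+\Lambda)f\|$. Using also the min–max principle, the ordered eigenvalues $\varepsilon_n$ and real orthonormal eigenfunctions $\psi_n$ satisfy

$$\varepsilon_n\ge n^2/C-C,\qquad \sup|\psi_n|\le C(1+|\varepsilon_n|),\tag{3.5}$$

with $C$ depending on $N,A,B$. The eigenfunction series of Section III C thus converge uniformly for each $t>0$.

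At a simple zero of $p$, the equation $h\psi=\varepsilon\psi$ has the Frobenius exponents $(0,0)$. The bounded solution is unique up to a factor, analytic, and nonzero at that point. Hence the $\varepsilon_n$ are simple, and each $\psi_n$ is analytic on $[0,1]$ with $\psi_n(0)\psi_n(1)\neq0$. Exactly $N$ of the $\psi_n$ lie in $\mathcal P_N$, and the others are orthogonal to it. We call the corresponding levels *filled* and *empty*.

### B. Filled levels and asymmetric top, empty levels and Lamé equation

For a polynomial $q$ of degree at most four, let

$$\tilde h[q]=-q\,\partial^2+(N-1)q'\partial-\tfrac16(N-1)(2N-1)\,q'',$$

and write $\tilde h=\tilde h[p]$. Apply Leibniz's rule to $\partial^N\tilde h\,\Phi$. The coefficients of $p\,\Phi^{(N+2)}$, $p'\Phi^{(N+1)}$, $p''\Phi^{(N)}$ and $p'''\Phi^{(N-1)}$ are $-1$, $-1$, $(N^2-1)/6$ and $0$. Therefore

$$h\,\partial^N=\partial^N\tilde h .\tag{3.6}$$

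This relation determines both families of levels. We put $E_*=j(j+1)(A+B)/3$.

*Filled levels.* For $\xi\in\mathcal P_3$, the operators $J_\xi=\xi\partial-j\xi'$ form the spin $j$ representation of $sl_2(\mathbb C)$ on $\mathcal P_{2N}$. The invariant quadratic form is the discriminant $(\xi,\xi)=\xi'^2-2\xi\xi''$. It equals one for $\xi=x$, for which $J_\xi$ has the eigenvalues $-j,\dots,j$. Squaring $J_\xi$ gives

$$\tilde h[\xi^2]=-J_\xi^2+\tfrac13j(j+1)(\xi,\xi).$$

Let $\eta_1=A+D(1-x)^2$ and $\eta_2=B-Dx^2$. They satisfy

$$\eta_2^2-\eta_1^2=4Dp,\qquad(\eta_1,\eta_1)=-4DA,\qquad(\eta_2,\eta_2)=4DB,\qquad(\eta_1,\eta_2)=0.$$

For $D\ne0$ we thus have $p=A\xi_1^2+B\xi_2^2$, with a complex orthonormal pair $\xi_1,\xi_2$. All such pairs are related by $SO(3,\mathbb C)$, that is, by conjugation with $SL_2(\mathbb C)$. Hence $\tilde h$ on $\mathcal P_{2N}$ is similar to $E_*-H_{\rm top}$, where

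$$H_{\rm top}=AJ_1^2+BJ_2^2\tag{3.7}$$

and $J_1,J_2,J_3$ are the usual Hermitian matrices of spin $j$.

The map $\partial^N$ sends $\mathcal P_{2N}$ onto $\mathcal P_N$. By (3.6), the $N$ distinct filled levels are eigenvalues of $E_*-H_{\rm top}$. Since $j$ is a half-integer, Kramers degeneracy leaves room for no others. For $D=0$ the same conclusion is read directly from (3.4).

*Empty levels.* Introduce

$$v=\int_0^x\frac{dy}{\sqrt{p(y)}}\in(0,\Omega),\qquad \sigma=\frac{\eta_0}{2\sqrt p},\qquad\eta_0=B(1-x)^2-Ax^2,$$

where $\Omega$ is the value of $v$ at $x=1$. Expanding the polynomials, one checks that

$$\eta_0^2+4Ap=\eta_1^2,\qquad\eta_0^2+4Bp=\eta_2^2,\qquad 2p\eta_0'-p'\eta_0=-\eta_1\eta_2,$$

$$p'^2-\tfrac43\,pp''-\tfrac43(A+B)\,p=\eta_0^2.$$

The first three identities give

$$\sigma_v=-\sqrt{(\sigma^2+A)(\sigma^2+B)} .\tag{3.8}$$

So $\sigma$ decreases from $+\infty$ to $-\infty$, and $\sigma^2=\wp(v)-e_1$. When $A=B$ this degenerates to $A\cot^2(\sqrt A\,v)$.

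Using $\partial_v^2=p\,\partial^2+\frac12p'\partial$ and then the fourth identity, we find

$$p^{-j/2}\,\tilde h\,p^{j/2}=-\partial_v^2+j(j+1)\Big(\frac{p'^2}{4p}-\frac{p''}3\Big)=E_*+H_{\rm L},$$

where $H_{\rm L}$ is the Lamé operator

$$H_{\rm L}=-\partial_v^2+\big(N^2-\tfrac14\big)\,\sigma(v)^2\qquad\text{on }L^2(0,\Omega).\tag{3.9}$$

Both endpoints are of limit point type, because $N^2-\frac14\ge\frac34$. Thus $H_{\rm L}$ is essentially self-adjoint on smooth functions of compact support, and its spectrum is positive, discrete and simple.

The exponents of $\tilde h\Phi=\varepsilon\Phi$ at $x=0$ and $x=1$ are $0$ and $N$. The squared norm of $p^{-j/2}\Phi$ in $L^2(0,\Omega)$ is $\int\Phi^2p^{-N}dx$. The Lamé eigenfunctions therefore correspond exactly to the solutions $\Phi$ which are analytic on $[0,1]$ and vanish to order $N$ at both ends. For such a $\Phi$, the function $\partial^N\Phi$ is nonzero. It is an eigenfunction of $h$ by (3.6), and integration by parts shows that it is orthogonal to $\mathcal P_N$.

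Conversely, let $\psi$ belong to an empty level $\varepsilon$, and let $\Phi$ be its $N$-fold primitive from $0$. Orthogonality to $\mathcal P_N$ makes $\Phi$ vanish to order $N$ at $x=1$ as well. By (3.6), $(\tilde h-\varepsilon)\Phi$ lies in $\mathcal P_N$. It is also $O(x^N)$, since $N$ is an exponent at $0$. Hence it is zero.

*Let $\tau_0<\dots<\tau_{N-1}$ be the distinct eigenvalues of (3.7) and $\mu_0<\mu_1<\dots$ those of (3.9). For $A,B>0$ we have proved that*

$$\varepsilon_{N-1-k}=E_*-\tau_k,\qquad\varepsilon_{N+n}=E_*+\mu_n .\tag{3.10}$$

The ordering follows from $\tau_k,\mu_n>0$. In particular, the filled levels are the $N$ lowest.

### C. Relaxation spectrum and correlation functions

For a set $I$ of $N$ nonnegative integers, let $\Psi_I=\det[\psi_n(x_i)]_{n\in I}/\Delta(x)$. These functions form an orthogonal basis of the symmetric functions in $L^2(\Delta^2d^Nx)$, with squared norm $N!$. By (3.3), $\mathcal L\Psi_I=-E_I\Psi_I$ with $E_I=\sum_{n\in I}\varepsilon_n$. The filled levels sum to zero, so (3.10) gives the following result.

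*For $\beta=2$ and $A,B>0$, the eigenvalues of $-\mathcal L$, counted with multiplicity, are*

$$E=\sum_{\alpha=1}^m\big(\tau_{k_\alpha}+\mu_{n_\alpha}\big),\qquad 0\le m\le N,\quad k_1<\dots<k_m,\quad n_1<\dots<n_m .\tag{3.11}$$

Each $\Psi_I$ is symmetric and holomorphic near $[0,1]^N$, and is therefore a smooth function of $S$. Itô's formula gives $\langle\Psi_I(x(t))\rangle=e^{-E_It}\Psi_I(y)$, where $y=x(0)$. For $t>0$ the law of $x(t)$ has a bounded density with respect to $\Delta^2d^Nx$, so these averages determine it:

$$P(x,t|y)=\frac{\Delta(x)^2}{N!}\sum_Ie^{-E_It}\,\Psi_I(y)\Psi_I(x).\tag{3.12}$$

For distinct $y_i$, the Cauchy–Binet formula turns this into $\Delta(x)\det[G_t(y_i,x_l)]/[N!\,\Delta(y)]$, with

$$G_t(y,x)=\sum_n\psi_n(y)\psi_n(x)e^{-\varepsilon_nt}.$$

Now let all the $y_i$ equal $x_0\in\{0,1\}$. For $x_0=0$ the wires are closed separately at the far end, and for $x_0=1$ they are perfectly joined there. By (3.2), the $m$-th Taylor coefficient of $\psi_n$ at $0$ is $\psi_n(0)$ times a fixed polynomial of exact degree $m$ in $\varepsilon_n$. The same holds at $1$, by the symmetry $x\to1-x$, $A\leftrightarrow B$.

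As in Ref. [5], we replace these polynomials, for $m<N$, by the Lagrange polynomials

$$L_k(\varepsilon)=\prod_{m<N,\;m\ne k}\frac{\varepsilon-\varepsilon_m}{\varepsilon_k-\varepsilon_m},\qquad k=0,\dots,N-1.$$

The confluent determinant $\Psi_I(y)$ is then proportional to $\det[\psi_n(x_0)L_k(\varepsilon_n)]_{n\in I}$, with a constant independent of $I$. Cauchy–Binet applied to (3.12) gives

$$\begin{aligned}P(x,t)&=\frac1{N!}\det\big[\psi_k(x_i)e^{\varepsilon_kt}\big]\,\det\big[\tilde\psi_k(x_i,t)\big],\\ \tilde\psi_k(x,t)&=\sum_{n\ge0}L_k(\varepsilon_n)\frac{\psi_n(x_0)}{\psi_k(x_0)}\,\psi_n(x)e^{-\varepsilon_nt}.\end{aligned}\tag{3.13}$$

The normalization follows from $\int\psi_m e^{\varepsilon_mt}\tilde\psi_k\,dx=\delta_{mk}$ for $m,k<N$.

By the Markov property, the joint density at $t_1<\dots<t_m$ is a chain of determinants. It begins with the $\tilde\psi_k(\cdot,t_1)$, continues with the kernels $G_{t_{i+1}-t_i}$, and ends with the $\psi_ke^{\varepsilon_kt_m}$. The two end families are biorthogonal after propagation by $G$. The Eynard–Mehta theorem [18] states that such a chain has determinantal correlations. Its kernel is the sum over $k$ of the products of the propagated end functions, minus the forward propagator. Here $G$ propagates both families by a simple shift of $t$.

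*For $\beta=2$, $A,B>0$, and all $T_i(0)$ equal to $0$ or all equal to $1$, the correlation functions of the $x_i$ at positive lengths are therefore*

$$R_m(x_1,t_1;\dots;x_m,t_m)=\det\big[K_N(x_i,t_i;x_l,t_l)\big]_{i,l=1}^m,\tag{3.14}$$

$$K_N(x,t;y,t')=\sum_{k=0}^{N-1}\psi_k(x)e^{\varepsilon_kt}\,\tilde\psi_k(y,t')-\mathbf 1_{t<t'}\,G_{t'-t}(x,y).\tag{3.15}$$

For $A=B$ and $x_0=0$ this is the Legendre kernel of Ref. [5].

## IV. APPLICATION TO THE CROSSTALK CONDUCTANCE

### A. Stationary average and variance

Let $g=\sum_iT_i$. In this subsection we take $A<B$. Exchanging $A$ and $B$ replaces $g$ by $N-g$. With $\zeta=(B+A)/(B-A)$ and $z=1-2x$,

$$T=-\frac{\zeta-1}2+\frac{\zeta^2-1}{2(\zeta+z)} .$$

The stationary kernel is the projection onto $\mathcal P_N$. In the Legendre basis, the mean of $g$ is thus the sum of the diagonal elements of $T$ with $k<N$, and its variance is the sum of the squared elements with $k<N\le n$. Neumann's integral,

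$$\frac12\int_{-1}^1\frac{P_k(z)P_n(z)}{\zeta-z}\,dz=P_k(\zeta)Q_n(\zeta)\qquad(k\le n),$$

then gives

$$\begin{aligned}\langle g\rangle_\infty&=\frac{\zeta^2-1}2\sum_{k<N}(2k+1)P_k(\zeta)Q_k(\zeta)-\frac{N(\zeta-1)}2,\\ \langle\delta g^2\rangle_\infty&=\frac{(\zeta^2-1)^2}4\sum_{k<N}(2k+1)P_k(\zeta)^2\sum_{n\ge N}(2n+1)Q_n(\zeta)^2 .\end{aligned}\tag{4.1}$$

For fixed $\zeta>1$, the classical asymptotics of the Legendre functions [19] give $(2n+1)P_nQ_n\to(\zeta^2-1)^{-1/2}$. They also show that $P_n/P_{n+1}$ and $Q_{n+1}/Q_n$ tend to $\zeta-\sqrt{\zeta^2-1}$. The two sums in the variance are therefore asymptotically geometric, and their product tends to $\frac14(\zeta^2-1)^{-2}$. As $N\to\infty$ at fixed $A/B$,

$$\frac{\langle g\rangle_\infty}N\to\frac{\sqrt A}{\sqrt A+\sqrt B},\qquad\langle\delta g^2\rangle_\infty\to\frac1{16}.$$

The mean crosstalk grows as the square root of a weak coupling. The variance has the value of a chaotic cavity, not the value $1/15$ of a single metallic wire.

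### B. Relaxation rate

For the two initial conditions of Section III C, Eq. (3.15) gives

$$\langle g(t)\rangle=\langle g\rangle_\infty+\sum_{k<N\le n}L_k(\varepsilon_n)\frac{\psi_n(x_0)}{\psi_k(x_0)}\,e^{-(\varepsilon_n-\varepsilon_k)t}\int_0^1T\,\psi_k\psi_n\,dx .\tag{4.2}$$

The slowest term has $k=N-1$ and $n=N$, and we check that it is present. For $D=0$ this follows from the Legendre recursion. For $D\ne0$, orthogonality of $\psi_N$ to $\mathcal P_N$ gives

$$\int_0^1T\,\psi_{N-1}\psi_N\,dx=\frac{AB}D\,\psi_{N-1}(B/D)\int_0^1\frac{\psi_N\,dx}{B-Dx}.$$

The polynomial $\psi_{N-1}$ does not vanish at $B/D$, which is a simple zero of $p$. Furthermore $\psi_N=\partial^N\Phi$, where $\Phi$ corresponds to the Lamé ground state and so has constant sign. After $N$ integrations by parts, the last integral is a nonzero multiple of $\int\Phi\,(B-Dx)^{-N-1}dx$, which is not zero. Hence, as $t\to\infty$,

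$$\langle g(t)\rangle-\langle g\rangle_\infty\sim C'e^{-\Gamma t},\qquad C'\ne0,\qquad\Gamma=\tau_0+\mu_0 .\tag{4.3}$$

By (3.11), $\Gamma$ is also the spectral gap of $\mathcal L$. We now estimate its two parts.

*Lamé ground state.* With $\mathcal Q=\partial_v-(j+1)\sigma$ we have

$$H_{\rm L}=\mathcal Q^\dagger\mathcal Q+(j+1)\big(|\sigma_v|-\sigma^2\big).$$

By (3.8), $\sigma_v^2=(\sigma^2+r)^2+2(s-r)\sigma^2$, and therefore

$$0\le|\sigma_v|-\sigma^2-r\le\min\big(s\sigma^2/r,\ \sqrt{2s}\,|\sigma|\big).$$

The left inequality gives $\mu_0\ge(j+1)r$.

For an upper bound, take the normalized solution $\chi$ of $\mathcal Q\chi=0$. It vanishes with exponent $j+1$ at both ends, so it is an admissible trial function. Put $Y=\int(|\sigma_v|-\sigma^2)\chi^2dv$, so that $\mu_0\le(j+1)Y$. The identity $\int(\sigma\chi^2)_v\,dv=0$ gives $Y=2N\int\sigma^2\chi^2dv$. With $y=s/N$, we obtain both

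$$Y\le r+\frac{yY}{2r}\qquad\text{and}\qquad Y\le r+\sqrt{yY}.$$

If $y\le r$, the first implies $Y\le r+y$. If $y>r$, the second implies $Y\le2r+y\le r+2y$. Thus

$$(N+\tfrac12)\,r\le\mu_0\le(N+\tfrac12)\,r+3s .\tag{4.4}$$

*Ground state of the top.* Half-integer spin implies $J_1^2,J_2^2\ge\frac14$, so $\tau_0\ge s/2$. For a second lower bound, we average the identity

$$J_1J_3J_2-J_2J_3J_1=i\big[j(j+1)-2(J_1^2+J_2^2)\big]$$

in a ground state. The left side has modulus at most $2j\langle J_1^2\rangle^{1/2}\langle J_2^2\rangle^{1/2}\le j\tau_0/r$. Also, $\langle J_1^2+J_2^2\rangle\le\tau_0/\min(A,B)\le2s\tau_0/r^2$. It follows that

$$\tau_0\ge\frac{(j+1)r}{1+4s/(jr)}\ge(j+1)r-12s .$$

For an upper bound, we use the matrix (3.4) of $E_*-h$ on $\mathcal P_N$, whose lowest eigenvalue is $\tau_0$. Its diagonal elements are $s[N^2-\frac12-n(n+1)]$. Suppose $D\ne0$, and choose the signs of the basis vectors so that the off-diagonal elements are negative. Apply the matrix to the vector $f_n=\sqrt{2n+1}\,\rho^{n}$, where $\rho=2(s+r)/|D|=|D|/[2(s-r)]$. The result is

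$$\frac{[(E_*-h)f]_n}{f_n}=\frac s2+r\,\frac{3n^2+3n+1-N^2}{2n+1}.$$

This increases with $n$ and equals $s/2+(N-1)r$ at $n=N-1$. That value bounds the Rayleigh quotient of $f$, and the bound extends to $D=0$ by continuity. Thus

$$\max\big\{\tfrac s2,\ (N+\tfrac12)r-12s\big\}\le\tau_0\le(N-1)r+\tfrac s2 .\tag{4.5}$$

*Adding (4.4) and (4.5), we find for $\beta=2$, all $N\ge1$ and all $A,B>0$ that*

$$\big|\Gamma-2N\sqrt{AB}\big|\le6(A+B),\qquad\Gamma\ge\big(N+\tfrac12\big)\sqrt{AB}+\frac{A+B}4 .\tag{4.6}$$

For many channels at fixed $A$ and $B$, the rate is thus asymptotically that of the $S$ ensemble with the geometric mean $\sqrt{AB}$ as its diffusion constant.

### C. Weak coupling limit

The error term in (4.6) is comparable to the main term when $A/B$ is of order $N^{-2}$. To describe this regime we set $B=1$ and let $A\to0$, with $j(j+1)A\to\theta^2\in[0,\infty)$.

Measure $v$ from the zero of $\sigma$. By (3.8), the function $\hat\sigma=-\sigma/\sqrt A$ obeys

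$$\hat\sigma_v=\sqrt{(1+\hat\sigma^2)(1+A\hat\sigma^2)},\qquad\hat\sigma(0)=0 .$$

Hence $\hat\sigma^2\ge\sinh^2v$, the interval exhausts the real line, and $\hat\sigma\to\sinh v$ locally uniformly. The inequality bounds $\mu_0$ from below, and trial functions of compact support bound it from above. It follows that $\mu_0$ tends to

$$m_+(\theta)=\inf\operatorname{spec}\big(-\partial_v^2+\theta^2\sinh^2v\big)\qquad\text{on }L^2(\mathbb R).$$

We have used that $m_+$ is concave in $\theta^2$, hence continuous for $\theta>0$, and that $m_+(0)=0$.

At fixed $N$ we have $\theta=0$ and $H_{\rm top}\to J_2^2$, so that $\Gamma\to B/4$. This corresponds to the factor $e^{-L/2\xi}$ in the mean conductance of a single localized wire [5].

If $N\to\infty$, we diagonalize $J_2$ and embed the spin space in $\ell^2(\mathbb Z+\frac12)$. We identify the latter with the functions satisfying $f(\phi+2\pi)=-f(\phi)$. The matrices $J_1/j$ have norm one, and each fixed nearest neighbour element tends to $\frac12$. They therefore converge strongly to $\cos\phi$. Trial vectors of finite support give $\limsup\tau_0\le m_-(\theta)$, where

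$$m_-(\theta)=\inf\operatorname{spec}\big(-\partial_\phi^2+\theta^2\cos^2\phi\big)$$

on these antiperiodic functions. The ground states have bounded $\langle J_2^2\rangle$, so they are relatively compact in $\ell^2$. Fatou's lemma along a convergent subsequence gives $\liminf\tau_0\ge m_-(\theta)$.

*For $\beta=2$, as $N\to\infty$ with $N^2A/B\to\theta^2<\infty$, we conclude that*

$$\Gamma/B\to m_+(\theta)+m_-(\theta).\tag{4.7}$$

The limit equals $\frac14$ at $\theta=0$, and by (4.6) it is $2\theta+O(1)$ for large $\theta$. It joins the localization rate of the $M$ ensemble to the many-channel rate $2N\sqrt{AB}$.

## V. SUMMARY

The $S$ and $M$ Brownian motion ensembles belong to one family, which is realized by two coupled wires in the isotropic model (2.3). For $A,B>0$ and in all three symmetry classes, the stationary state is a dilated circular ensemble. For $A<B$ the Fokker–Planck operator is equivalent to an elliptic Hamiltonian of modulus $\sqrt{1-A/B}$. The analogy between trigonometric and hyperbolic functions noted in Ref. [5] reflects the two degenerations of this Hamiltonian.

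In the unitary case the dynamics is that of free fermions. The holes have the energies of an asymmetric top and the particles those of a Lamé operator. This gives all relaxation rates of the $T_i$ and, for zero or perfect initial transmission, all their correlation functions.

For $\beta=1,4$ the pair interaction in (2.10) remains, and we have not solved the length dependent problem. Isotropy is an assumption of the model, as it is for the two ensembles taken separately.

## APPENDIX: FOKKER–PLANCK EQUATION FOR THE COUPLED WIRES

The generator of (2.3) is

$$\mathcal G=a_0\mathcal G_0+a\mathcal G_a+b\mathcal G_b+c\mathcal G_c .$$

Each term is a sum of squares of the vector fields in (2.3), taken over an orthonormal basis of the corresponding blocks for the trace scalar product. Each term commutes with the block diagonal transformations in (2.1), so the $T_i$ form a Markov process. The fields in $\mathcal G_0$ generate those transformations, so $\mathcal G_0$ annihilates radial functions.

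*Forward scattering.* The sum $\mathcal G_0+\mathcal G_a$ is the Casimir operator of the full unitary action. It is therefore a positive multiple of the Laplace–Beltrami operator for the metric $\operatorname{tr}\delta S^\dagger\delta S$. In (2.1), variations of $\varphi$ have block off-diagonal generators which commute with the middle factor, while variations of $U_1,U_2$ have block diagonal generators. The two kinds of variation are thus orthogonal, and the metric on the first is proportional to $\sum_i d\varphi_i^2$.

The Dirichlet form of a radial function is consequently proportional to $\int\sum_iT_i(1-T_i)(\partial_if)^2\,w_S\,d^NT$. Hence the radial part of the Laplace–Beltrami operator is a multiple of $\mathcal L_S$, in agreement with Ref. [5]. We normalize $X$ so that $\mathcal G_a=\mathcal L_S$ on radial functions.

*Backscattering within the wires.* A diagonal block of $\delta Z$ adds an isotropic $N$-channel slice in series on one side of the scatterer. This is the definition of the $M$ ensemble. Its generator is the radial Laplace–Beltrami operator of the symmetric space of transfer matrices, which is a positive multiple of $\mathcal L_M$ for $\beta=1,2,4$ [3,4]. We normalize $Z$ so that the two sides together give $\mathcal G_b=\mathcal L_M$.

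*Backscattering between the wires.* The sum $\mathcal G_b+\mathcal G_c$ commutes with the full unitary action. At $S=1$ the vector field is $Z-Z^\dagger$, which is twice the orthogonal projection of $Z$ onto the tangent space. So $\mathcal G_b+\mathcal G_c$ is a positive multiple of the Laplace–Beltrami operator, plus an invariant vector field. By Schur's lemma for the stabilizer of $S=1$, this field is a multiple of $iS$, which annihilates radial functions. Hence $\mathcal G_c=\alpha\mathcal L_S-\mathcal L_M$ on radial functions, for some $\alpha>0$.

To find $\alpha$, consider the total reflection $R=\sum_i(1-T_i)$ near $R=0$. For off-diagonal $\delta Z$,

$$\delta S_{11}=-S_{11}(\delta Z^\dagger)_{12}S_{21}-S_{12}(\delta Z^\dagger)_{21}S_{11}.$$

Each term contains $S_{11}$, so the derivative of $R$ along each field of $\mathcal G_c$ is $O(R)$. It follows that $\frac12\mathcal G_c(R^2)-R\,\mathcal G_cR=O(R^2)$. For $\alpha\mathcal L_S-\mathcal L_M$, the same expression equals

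$$\sum_iT_i(1-T_i)(\alpha-T_i)=(\alpha-1)R+O(R^2).$$

Therefore $\alpha=1$, which proves (2.4).

Finally, $A,B>0$ means that $a>0$ or $\min(b,c)>0$. The principal symbol of $\mathcal G$ then dominates a positive multiple of that of $\mathcal G_0+\mathcal G_a$ or of $\mathcal G_b+\mathcal G_c$. Thus $\mathcal G$ is elliptic.
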